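# A short proof of the ADI error bound for quasi-Toeplitz Sylvester equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robol bounded the error of the ADI iteration for the Sylvester equation $AX+XB+C=0$, in any induced norm, by the values of a rational function on two discs. We give a short proof of this theorem, under the same hypotheses and with a smaller constant. The proof needs no operator-valued integrals or series. Its only ingredient from function theory is the scalar mean value property.

We also give a direct proof of the accompanying comparison between Galerkin and ADI residuals on $\ell^2$, assuming that the fields of values of $A$ and $-B$ are at positive distance. For positive definite coefficients this recovers Robol's constant. An example shows that the comparison is false if only the spectra are assumed to be disjoint.

## 1. Introduction

The subject of this note is the Sylvester equation
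$$
AX+XB+C=0, \tag{1}
$$
where $A,B,C,X$ are bounded operators. The motivating case is the class $\mathcal{QT}_p$ of semi-infinite matrices $T(a)+E$. Here $T(a)=[a_{j-i}]_{i,j\geq1}$ is Toeplitz with $\sum_j|a_j|<\infty$, and $E$ is compact on $\ell^p$, $1\leq p\leq\infty$. Equations with such coefficients come from random walks in the quarter plane and from PDEs on unbounded domains.

Robol [12] solves them by the ADI iteration and by Galerkin projection onto rational Krylov spaces. The main convergence result proved there, [12, Theorem 3.5], bounds the ADI error in every induced norm, and hence on every $\ell^p$. Our purpose is to simplify its proof.

### 1.1. Related work

The ADI error is classically expressed through a rational function of $A$ and one of $B$; see the survey [13]. The remaining task is to bound $\|f(A)\|$ by the size of $f$ on a disc. In [12] this is done with the Cauchy integral for $f(A)$, a Neumann series for the resolvent and the maximum modulus principle.

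The shortest alternative we know expands $f(A)$ in a Taylor series and estimates it term by term. This goes back to Katsnelson and Matsaev [9]; see Jana and Pal [8, Section 2] for a recent account. Together with Parseval's identity it gives the factor $(1-\theta^2)^{-1/2}$ that appears in Lemma 3.1 below. That factor is familiar from the work of Bombieri and Bourgain on Bohr's inequality [2, 3], and we do not claim it as new.

Our argument replaces the expansion with a single polynomial division. The division gives the inequality $K^2\leq 1+\theta^2K^2$ for the best constant $K$ on a finite-dimensional space. Bounding a best constant in terms of itself is a known device, used for instance by Crouzeix and Palencia [5] for the field of values. To our knowledge it has not been applied to the present estimate.

A second theorem, [12, Theorem 3.6], compares the Galerkin and ADI residuals. Its proof is by reference to Beckermann's analysis of the Galerkin residual [1] and to an extension of that analysis to the Euclidean norm. As stated, it lacks a hypothesis (Section 4.2). Assuming separated fields of values, as in [1], we derive it from three known ideas:

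- the argument of Céa's lemma [4], whose energy-norm version for matrix equations is discussed in [10, 14];
- testing with leading singular vectors, as in Fasi and Hashemi [6, Lemma 3];
- the fact that the ADI iterates lie in rational Krylov spaces [1, 7].

All three steps are proved below. No result of [12] is used.

## 2. Sylvester equations and the ADI iteration

### 2.1. Preliminaries and notation

Operators are bounded and act on a complex Banach space, and $\|\cdot\|$ is the induced norm. We abbreviate $A-\gamma I$ to $A-\gamma$, and write $B(z_0,\rho)$ for the open disc with center $z_0$ and radius $\rho$.

If $f=N/D$ is a quotient of polynomials and $D(A)$ is invertible, then $f(A):=N(A)D(A)^{-1}$. Cancelling common factors of $N$ and $D$ does not change this operator, and the reduced denominator is still invertible at $A$.

We use the *mean value property*: if a scalar rational function has no pole in a closed disc, then its average over the boundary circle equals its value at the center.

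### 2.2. The iteration and its error

Let $\alpha_j,\beta_j\in\mathbb C$ be such that $A-\beta_j$ and $B+\alpha_j$ are invertible. Starting from $X^{(0)}=0$, the ADI iterates are determined by
$$
\begin{aligned}
(A-\beta_j)X^{(j-\frac12)}+X^{(j-1)}(B+\beta_j)+C&=0,\\
(A-\alpha_j)X^{(j-\frac12)}+X^{(j)}(B+\alpha_j)+C&=0.
\end{aligned} \tag{2}
$$
We associate with the parameters the functions
$$
r_k(z):=\prod_{j=1}^k\frac{z-\alpha_j}{z-\beta_j},\qquad
\tilde r_k(z):=\frac1{r_k(-z)}=\prod_{j=1}^k\frac{z+\beta_j}{z+\alpha_j}.
$$

Both lines of (2) hold when every iterate is replaced by a solution $X$ of (1). Subtracting, and eliminating the half step, we get
$$
X-X^{(j)}=(A-\alpha_j)(A-\beta_j)^{-1}\,(X-X^{(j-1)})\,(B+\beta_j)(B+\alpha_j)^{-1}.
$$
Since $X^{(0)}=0$, this gives the classical formula
$$
X-X^{(k)}=r_k(A)\,X\,\tilde r_k(B). \tag{3}
$$

## 3. Convergence of the two methods

Section 3.1 proves the ADI bound on an arbitrary Banach space. Section 3.2, which is independent of it, treats the Galerkin method on $\ell^2$.

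### 3.1. The ADI error bound

**Lemma 3.1.** *Let $\|A-z_0\|\leq\theta\rho$, with $\rho>0$ and $0\leq\theta<1$. Let $f=N/D$ with $\deg N\leq\deg D$, where $D(A)$ is invertible and $D$ has no zero in $\overline{B(z_0,\rho)}$. Then*
$$
\|f(A)\|\leq\frac1{\sqrt{1-\theta^2}}\,\sup_{z\in B(z_0,\rho)}|f(z)|.
$$

*Proof.* Let $\mathcal F$ be the space of functions $P/D$, where $P$ is a polynomial with $\deg P\leq\deg D$. We norm it by the root mean square $\|h\|_\Gamma$ of $h$ on the circle $\Gamma=\partial B(z_0,\rho)$. Since $\mathcal F$ is finite-dimensional, there is a least $K<\infty$ such that $\|h(A)\|\leq K\|h\|_\Gamma$ for all $h\in\mathcal F$.

Given $h=P/D\in\mathcal F$, put $c=h(z_0)$. The polynomial $P-cD$ is divisible by $z-z_0$, so
$$
h(z)=c+\frac{z-z_0}{\rho}\,g(z)\qquad\text{with } g\in\mathcal F .
$$
On $\Gamma$ the last term has modulus $|g|$ and, by the mean value property, average zero. Hence $\|h\|_\Gamma^2=|c|^2+\|g\|_\Gamma^2$. Evaluating at $A$ and using the Cauchy–Schwarz inequality in $\mathbb R^2$, we obtain
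$$
\|h(A)\|\leq|c|+\theta K\|g\|_\Gamma\leq\sqrt{1+\theta^2K^2}\;\|h\|_\Gamma .
$$
By minimality, $K^2\leq1+\theta^2K^2$, that is, $K\leq(1-\theta^2)^{-1/2}$. Finally, $\|f\|_\Gamma\leq\sup_{B(z_0,\rho)}|f|$ by continuity. ∎

**Theorem 3.2.** *Let $X$ solve (1), and let $X^{(k)}$ be the $k$-th ADI iterate (2). Suppose that $\|A-z_A\|\leq\rho_A'<\rho_A$ and $\|B-z_B\|\leq\rho_B'<\rho_B$ in an induced norm. Then*
$$
\|X-X^{(k)}\|\leq\|X\|\cdot\frac{\rho_A\rho_B}{\sqrt{(\rho_A^2-\rho_A'^2)(\rho_B^2-\rho_B'^2)}}\cdot
\frac{\sup_{z\in B(z_A,\rho_A)}|r_k(z)|}{\inf_{z\in B(z_B,\rho_B)}|r_k(-z)|},
$$
*where the right-hand side is read as $+\infty$ if the supremum is infinite or the infimum is zero.*

*Proof.* Write $r_k$ and $\tilde r_k$ in lowest terms. If either has a pole in the closure of its disc, the right-hand side is infinite. Otherwise, take norms in (3) and apply Lemma 3.1 to $r_k(A)$ with $\theta=\rho_A'/\rho_A$, and to $\tilde r_k(B)$ with $\theta=\rho_B'/\rho_B$. ∎

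The statement of [12, Theorem 3.5] is the same inequality with the constant
$$
\frac{\rho_A\rho_B}{(\rho_A-\rho_A')(\rho_B-\rho_B')}.
$$
Since $\sqrt{\rho^2-\rho'^2}\geq\rho-\rho'$ whenever $0\leq\rho'<\rho$, that theorem follows in full.

**Remark 3.3.** Repeating the division in Lemma 3.1 indefinitely would produce the Taylor series of $f$. Because $\mathcal F$ is finite-dimensional and closed under the division, one step is enough. There is thus no need to estimate all the Taylor coefficients, to sum an operator series, or to identify its sum with $N(A)D(A)^{-1}$. The operator $A$ enters the estimate only through the triangle inequality and one product of norms.

### 3.2. Comparison with Galerkin projection

We now work on $\ell^2$, and take $C=UV^*$, where $U$ and $V$ have finitely many columns in $\ell^2$. Set
$$
q_j(z)=\prod_{i=1}^j(z-\beta_i),\qquad \tilde q_j(z)=\prod_{i=1}^j(z+\alpha_i).
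$$
The rational Krylov spaces $\mathcal U$ and $\mathcal V$ are spanned, respectively, by the columns of
$$
q_k(A)^{-1}A^sU\quad\text{and}\quad(\tilde q_k(B)^*)^{-1}(B^*)^sV,\qquad 0\leq s<k.
$$
Their poles are $\beta_j$ and $-\overline{\alpha_j}$. The conjugation, which is absent in [12], has no effect when the $\alpha_j$ are real or come in conjugate pairs.

Let $\mathcal S=\operatorname{span}\{uv^*: u\in\mathcal U,\ v\in\mathcal V\}$, and let $R(Y)=AY+YB+C$ denote the residual. A *Galerkin solution* is an $X_G\in\mathcal S$ such that
$$
u^*R(X_G)v=0\qquad\text{for all }u\in\mathcal U,\ v\in\mathcal V. \tag{4}
$$
The distance between the fields of values of $A$ and $-B$ is
$$
\delta:=\inf\{|u^*Au+v^*Bv| : \|u\|_2=\|v\|_2=1\}.
$$

**Lemma 3.4.** *The ADI iterate $X^{(k)}$ belongs to $\mathcal S$.*

*Proof.* Eliminating the half step from (2) gives
$$
(A-\beta_j)X^{(j)}(B+\alpha_j)=(A-\alpha_j)X^{(j-1)}(B+\beta_j)+(\beta_j-\alpha_j)C.
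$$
Multiply by $q_{j-1}(A)$ on the left and by $\tilde q_{j-1}(B)$ on the right. By induction, $q_j(A)X^{(j)}\tilde q_j(B)$ is a linear combination of the operators $A^sUV^*B^t$ with $0\leq s,t<j$. The case $j=k$ gives the claim. ∎

**Theorem 3.5.** *If $\delta>0$, then the Galerkin solution exists, is unique, and satisfies*
$$
\|R(X_G)\|_2\leq\Big(1+\frac{\|A\|_2+\|B\|_2}{\delta}\Big)\,\|R(X^{(k)})\|_2 .
$$
*If $A$ and $B$ are invertible, Hermitian and positive definite, then $\delta>0$ and the factor is at most $1+\max\{\kappa_2(A),\kappa_2(B)\}$, where $\kappa_2(A)=\|A\|_2\|A^{-1}\|_2$.*

*Proof.* A nonzero $Y\in\mathcal S$ has finite rank. It therefore has unit singular vectors $u\in\mathcal U$, $v\in\mathcal V$ with $Yv=\|Y\|_2u$ and $u^*Y=\|Y\|_2v^*$. For these vectors,
$$
|u^*(AY+YB)v|=\|Y\|_2\,|u^*Au+v^*Bv|\geq\delta\|Y\|_2. \tag{5}
$$
Thus the square linear system (4) has trivial kernel, so $X_G$ exists and is unique.

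Now take $Y=X_G-X^{(k)}$, which lies in $\mathcal S$ by Lemma 3.4. We have $AY+YB=R(X_G)-R(X^{(k)})$, so (4) and (5) give $\delta\|Y\|_2\leq\|R(X^{(k)})\|_2$. This also holds if $Y=0$. The bound follows from
$$
\|R(X_G)\|_2\leq\|R(X^{(k)})\|_2+(\|A\|_2+\|B\|_2)\|Y\|_2 .
$$

In the positive definite case, put $a=\|A^{-1}\|_2^{-1}$ and $b=\|B^{-1}\|_2^{-1}$. Then $\delta\geq a+b$, and
$$
\|A\|_2+\|B\|_2=\kappa_2(A)a+\kappa_2(B)b\leq\max\{\kappa_2(A),\kappa_2(B)\}\,(a+b).\qquad ∎
$$

For positive definite coefficients, this implies the bound with factor $1+\kappa_2(A)+\kappa_2(B)$ stated in [12, Theorem 3.6].

## 4. Examples

### 4.1. Equality in the ADI bound

The following example adapts to $\mathcal{QT}_1$ the Möbius function that is extremal for Bombieri's estimate at radius $1/\sqrt2$ [2].

Let $Z$ be the down-shift on $\ell^1$, and take
$$
A=B=3I+2Z,\qquad k=1,\qquad \alpha_1=1,\qquad\beta_1=-1.
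$$
For both discs choose center $3$, $\rho'=2$ and $\rho=2\sqrt2$. Here $r_1(z)=\tilde r_1(z)=(z-1)/(z+1)$. The identity
$$
|z+1|^2-2|z-1|^2=8-|z-3|^2
$$
shows that the supremum of $|r_1|$ on the disc is $1/\sqrt2$. Theorem 3.2 therefore reads $\|X-X^{(1)}\|_1\leq\|X\|_1$.

The first column of
$$
r_1(A)=(I+Z)(2I+Z)^{-1}=\tfrac12I+\tfrac14Z-\tfrac18Z^2+\tfrac1{16}Z^3-\cdots
$$
is a vector $g$ with $\|g\|_1=1$. Let $v\in\ell^\infty$ be the vector of its signs, and set $X=e_1v^T$ and $C=-(AX+XB)$. Both have finite rank, and $\|X\|_1=1$. By (3),
$$
(X-X^{(1)})e_1=g\,(v^Tg)=g,
$$
so equality holds in Theorem 3.2. On the same data, the bound of [12] is $3+2\sqrt2$.

### 4.2. Disjoint spectra are not enough for the Galerkin comparison

For $0<\varepsilon<1$, consider in $\mathcal{QT}_2$ the data
$$
A=I-2e_2e_2^*,\qquad B=\varepsilon I,\qquad U=e_1-e_2,\qquad V=e_1,
$$
with $k=1$, $\alpha_1=1$ and $\beta_1=0$. The spectra of $A$ and $-B$ are disjoint and $\kappa_2(A)=\kappa_2(B)=1$, but $\delta=0$.

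The spaces $\mathcal U$ and $\mathcal V$ are spanned by $w=e_1+e_2$ and by $e_1$, respectively. Since $w^*Aw=w^*U=0$, condition (4) for $X_G=y\,we_1^*$ becomes $2\varepsilon y=0$. Hence $X_G=0$ and $\|R(X_G)\|_2=\sqrt2$. On the other hand,
$$
X^{(1)}=-\frac{1}{1+\varepsilon}\,we_1^*,\qquad R(X^{(1)})=-\frac{2\varepsilon}{1+\varepsilon}\,e_2e_1^*.
$$
The ratio of the residual norms is $(1+\varepsilon)/(\sqrt2\,\varepsilon)$. It exceeds $1+\kappa_2(A)+\kappa_2(B)=3$ at $\varepsilon=1/4$, and is unbounded as $\varepsilon\to0$. Thus [12, Theorem 3.6] does not hold without an additional hypothesis, such as the positive definiteness in Theorem 3.5.

## 5. Conclusions

The ADI bound of [12] follows from the error formula and one polynomial division, in every induced norm and with no additional assumption. The resulting constant is smaller than the original one, and it is attained in $\mathcal{QT}_1$ when both ratios of radii equal $1/\sqrt2$. On $\ell^2$, when the fields of values of $A$ and $-B$ are at positive distance, one pair of singular vectors suffices to compare the Galerkin and ADI residuals.
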